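# A Short Proof of a Corrected Convergence Bound for Federated Policy Gradient with Heterogeneous Computations

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Federated Heterogeneous Policy Gradient (FedHPG) algorithm of Zhu and Gong, agents in different environments learn one policy using different batch sizes and local iteration numbers. We give a short proof of its convergence bound, after a necessary correction. The theorem as printed is false: a two-action example violates it whenever the local iteration numbers are unequal. Once the sum of the agents' returns is replaced by their average weighted by local iteration numbers, the bound holds on the entire stated stepsize range. We prove this with one error term and one stepsize condition removed, and with a constant left undefined in the original set to 1. The proof applies one inner-product identity per communication round and invokes no outside convergence result. The same argument gives the bound for the unweighted average return if the server normalizes the agents' updates.**

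## I. Introduction

Federated reinforcement learning (FRL) lets several agents train a common policy while keeping their trajectories private. Since their devices differ in speed, it is natural to let each agent choose its own batch size and its own number of local iterations. Zhu and Gong [1] proposed FedHPG for this setting. Their main result [1, Theorem 1] bounds the expected squared gradient of the total return by four explicit terms.

That statement cannot be proved as printed, for two reasons. First, an agent that takes more local steps has more influence on the averaged policy, so the algorithm optimizes a reweighted objective. This is the *objective inconsistency* identified by Wang et al. [2]. Second, the server averages while the objective in [1] is a sum, and the bound omits the resulting factor.

This paper contributes the following.

- We prove a sharper form of the bound of [1] for the unchanged algorithm and the weighted average return (Theorem 1). This objective is the ordinary average if the agents share a local iteration number or an environment.
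- We prove the same bound for the ordinary average, with arbitrary environments and local iteration numbers, under the normalized aggregation of [2] (Theorem 2).
- We show that both the reweighting and the rescaling are needed, using examples that satisfy every assumption of [1] (Propositions 1 and 2).

The proof rests on one observation. If the local drift is large, the claimed bound is at least the largest possible squared gradient, so there is nothing to prove. Otherwise, with two or more agents, a whole round is short enough to be treated as a single gradient step.

Section II discusses earlier analyses, and Section III fixes the model. Section IV contains the main theorem and its proof. Section V treats normalized aggregation, Section VI gives the counterexamples, and Section VII concludes.

## II. Related Work

**Federated Reinforcement Learning.** Jin et al. [3] study FRL with heterogeneous environments. Unequal local iteration numbers are considered in [1] for policy gradient and in [4] for temporal difference learning. The proofs of [1] are deferred to a technical report that we have not seen, so our comments concern the published statement.

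**Local Stochastic Gradient Methods.** The closest work is [2]. From it we take the weighted objective, the description of a round as one weighted step, and the normalized aggregation rule FedNova. Its Lemma 1 exhibits objective inconsistency for quadratics. Our Proposition 1 realizes the same phenomenon with policy gradient estimators.

The analysis in [2] assumes bounded dissimilarity instead of bounded gradients, and requires a sufficiently small stepsize. The recent analysis [5] allows more general noise and partial participation, with equal local iteration numbers, and reaches its descent inequality through a chain of lemmas. These works use weaker moment assumptions than [1], and our argument does not replace them.

The shortest analysis we know under the moment assumptions of [1] is that of Yu, Yang and Zhu [6]. It follows a virtual average of the local models through every local iteration, using a separate consensus lemma, and bounds gradients at these virtual points. For unequal local iteration numbers it pads slower agents with zero gradients and assumes identical distributions [6, Theorem 3]. Our proof needs no virtual sequence, consensus lemma or padding. It allows different environments and bounds gradients at the server's own iterates.

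**Biased Stochastic Gradients.** Lemma 1 below adapts the standard telescoping argument of Ghadimi and Lan [7], in the biased form given by Ajalloeian and Stich [8]. Here the bias is random and correlated with the noise, which costs one application of the Cauchy–Schwarz inequality. Our addition is the reduction of the full stepsize range and the explicit constants of [1] to this one estimate.

## III. Federated Policy Gradient with Heterogeneous Computations

There are $K$ agents, each with its own episodic Markov decision process. Let $J_k(\theta)$ be the expected return of the policy $\pi_\theta$, $\theta\in\mathbb R^d$, for agent $k$. The objective in [1] is $J=\sum_kJ_k$.

A trajectory $l$ drawn by agent $k$ under $\pi_\theta$ yields an unbiased estimate $g(l|\theta)$ of $\nabla J_k(\theta)$, such as REINFORCE [9] or GPOMDP [10]. Agent $k$ has batch size $B_k\ge1$ and local iteration number $\tau_k\ge1$. We write $\bar\tau=\frac1K\sum_k\tau_k$.

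### A. Algorithm Description

We state the algorithm for weights $w_k\ge0$ with $\sum_kw_k=1$.

---

**Algorithm 1** Federated policy gradient with weights $w$

**Input:** $T$, $\{B_k\}$, $\{\tau_k\}$, stepsize $\gamma>0$, initial point $\theta_0$.

For $t=0,\dots,T-1$:

1. Each agent $k$ sets $\theta_t^{k,0}=\theta_t$.
2. For $j=0,\dots,\tau_k-1$, it averages $g$ over $B_k$ fresh independent trajectories drawn under $\theta_t^{k,j}$, calls the result $g_t^{k,j}$, and sets $\theta_t^{k,j+1}=\theta_t^{k,j}+\gamma g_t^{k,j}$.
3. The server sets $\theta_{t+1}=\theta_t+\sum_k\frac{\bar\tau w_k}{\tau_k}\big(\theta_t^{k,\tau_k}-\theta_t\big)$.

---

FedHPG is the choice $w_k=\tau_k/(K\bar\tau)$, for which step 3 reads $\theta_{t+1}=\frac1K\sum_k\theta_t^{k,\tau_k}$. Here we follow the prose of [1]. Its pseudocode has the index $\tau_k-1$, which would freeze the algorithm when all $\tau_k=1$.

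Put $J_w=\sum_kw_kJ_k$. For FedHPG this is

$$F=\frac{\sum_k\tau_kJ_k}{\sum_k\tau_k}.$$

## IV. Convergence Analysis of FedHPG

We use three of the four assumptions of [1]. The remaining one, which bounds the first two derivatives of $\log\pi_\theta$, is not needed, and neither is a uniform initial state distribution.

**Assumption 1. (Variance)** For all $k$ and $\theta$, agent $k$'s estimator satisfies $\mathbb E\|g(l|\theta)-\nabla J_k(\theta)\|^2\le\sigma_k^2$.

**Assumption 2. (Second moment)** For all $k$ and $\theta$, agent $k$'s estimator satisfies $\mathbb E\|g(l|\theta)\|^2\le M$.

**Assumption 3. (Smoothness)** Each $\nabla J_k$ is $L_k$-Lipschitz.

As in [1], set

$$L=\sum_kL_k,\qquad \alpha_A=\frac1{6K}\sum_k\tau_k(\tau_k-1)(2\tau_k-1),\qquad \alpha_B=\frac1K\sum_k\tau_k(\tau_k-1).$$

For an objective $f$, let $\Delta(f)=\sup f-f(\theta_0)$ and

$$\begin{aligned}U(f)={}&\frac{2\Delta(f)}{\gamma\bar\tau T}+\frac{\gamma^2L^2V}{6K\bar\tau}\sum_k\frac{\sigma_k^2\tau_k(\tau_k-1)(2\tau_k-1)}{B_k}\\&+\frac{\gamma LV}{K\bar\tau}\sum_k\frac{\tau_k^2\sigma_k^2}{B_k}+\frac{\gamma LM}{\bar\tau}\Big(\gamma L\alpha_A+\Big(1-\frac{\gamma L}2\Big)\alpha_B\Big).\end{aligned}$$

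The assertion of [1, Theorem 1] is that

$$\min_{1\le t\le T}\mathbb E\|\nabla J(\theta_t)\|^2\le U(J)\qquad\text{if}\quad\gamma<\min\Big\{\frac1L,\frac{2(K+\bar\tau)}{LK\alpha_B}\Big\}.\tag{1}$$

The published text defines neither $\bar\tau$ nor $V$. We take $\bar\tau$ to be the mean above, and we bracket the first numerator as in [1, Theorem 2]. Our upper bounds hold for every $V\ge1$. For $K=\tau_1=1$, the value $V=1$ gives the classical stochastic gradient bound. Our counterexamples hold for every fixed $V$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\gamma\le1/L$, and put*

$$N=\frac{\gamma L}{K\bar\tau}\sum_k\frac{\tau_k\sigma_k^2}{B_k},\qquad\beta=\frac{\gamma L\alpha_B}{\bar\tau}.$$

*For $I=\{0,\dots,T-1\}$ and for $I=\{1,\dots,T\}$, the iterates of FedHPG satisfy*

$$\frac1T\sum_{t\in I}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{2\Delta(F)}{\gamma\bar\tau T}+N+\beta M\le U(F).\tag{2}$$

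**Remark 1.** In particular, (1) holds with $F$ in place of $J$. The second stepsize condition and the second term of $U$ are unnecessary. The two choices of $I$ cover policies recorded at the start and at the end of each round. A random $\theta_0$ is handled by conditioning on it.

**Remark 2.** If the $\tau_k$ are equal, or the $J_k$ are equal, then $F=J/K$. In general, $\|\nabla J/K-\nabla F\|\le\rho\sqrt M$ with $\rho=\frac1K\sum_k|\tau_k/\bar\tau-1|$. Hence

$$\min_{t\in I}\mathbb E\|\nabla J(\theta_t)/K\|^2\le2U(F)+2\rho^2M,$$

in analogy with [2, Theorem 2]. By Proposition 1, some nonvanishing term is unavoidable here.

**Corollary 1.** *Fix the environments, $\{\tau_k\}$ and $\{B_k\}$, with $\Delta(F)<\infty$. For $\gamma=1/(L\sqrt T)$, the middle expression in (2) is a constant times $T^{-1/2}$. Thus $O(1/\epsilon^2)$ trajectories per agent suffice for $\min_t\mathbb E\|\nabla F(\theta_t)\|^2\le\epsilon$.*

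### A. A Round as One Gradient Step

For random vectors, write $\langle X,Y\rangle=\mathbb E[X^\top Y]$ and $\|X\|_{\mathbb E}=\langle X,X\rangle^{1/2}$. Assumption 2 and Jensen's inequality give $\|\nabla J_k\|\le\sqrt M$ and $\|g_t^{k,j}\|_{\mathbb E}\le\sqrt M$.

Each sampling error $g_t^{k,j}-\nabla J_k(\theta_t^{k,j})$ has mean square at most $v_k=\min\{\sigma_k^2/B_k,M\}$. Order the batches lexicographically by $(t,j,k)$. Each error has mean zero given all earlier batches, so the errors are pairwise orthogonal. For the same reason, those of round $t$ are orthogonal to $\nabla J_w(\theta_t)$.

Define

$$\eta=\gamma\bar\tau,\qquad s=\eta\sum_kw_kL_k,\qquad b=\frac{\gamma\sqrt M}2\sum_kw_kL_k(\tau_k-1),\qquad\nu^2=\sum_k\frac{w_k^2v_k}{\tau_k}.$$

**Lemma 1.** *If $s\le1$, Algorithm 1 satisfies*

$$\sum_{t=0}^T\mathbb E\|\nabla J_w(\theta_t)\|^2\le\frac{2\Delta(J_w)}\eta+T\big(b+\sqrt s\,\nu\big)^2.$$

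*Proof.* With $a_t=\nabla J_w(\theta_t)$, the server update is

$$\theta_{t+1}=\theta_t+\eta(a_t+e_t+\xi_t),\tag{3}$$

where

$$e_t=\sum_k\frac{w_k}{\tau_k}\sum_{j<\tau_k}\big(\nabla J_k(\theta_t^{k,j})-\nabla J_k(\theta_t)\big),\qquad \xi_t=\sum_k\frac{w_k}{\tau_k}\sum_{j<\tau_k}\big(g_t^{k,j}-\nabla J_k(\theta_t^{k,j})\big).$$

The triangle inequality gives $\|\theta_t^{k,j}-\theta_t\|_{\mathbb E}\le j\gamma\sqrt M$. Assumption 3 and orthogonality therefore give, for any stepsize,

$$\|e_t\|_{\mathbb E}\le b,\qquad\|\xi_t\|_{\mathbb E}\le\nu,\qquad\langle a_t,\xi_t\rangle=0.\tag{4}$$

The gradient of $J_w$ is $(s/\eta)$-Lipschitz. Dropping the index $t$ on the right, we obtain

$$\begin{aligned}\frac2\eta\,\mathbb E\big[J_w(\theta_{t+1})-J_w(\theta_t)\big]&\ge2\langle a,a+e\rangle-s\|a+e+\xi\|_{\mathbb E}^2\\&=\|a\|_{\mathbb E}^2+(1-s)\|a+e\|_{\mathbb E}^2-\|e\|_{\mathbb E}^2-2s\langle e,\xi\rangle-s\|\xi\|_{\mathbb E}^2\\&\ge\|a\|_{\mathbb E}^2-\big(b+\sqrt s\,\nu\big)^2.\end{aligned}$$

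The last line uses (4), Cauchy–Schwarz and $s\le\sqrt s\le1$. The same computation with $e=\xi=0$ gives

$$\frac2\eta\,\mathbb E\big[J_w(\theta_T+\eta a_T)-J_w(\theta_T)\big]\ge\|a_T\|_{\mathbb E}^2.$$

Add this to the inequalities for $t=0,\dots,T-1$. The left sides telescope to at most $2\Delta(J_w)/\eta$. ∎

### B. Proof of Theorem 1

Write $h=\gamma L\le1$. The quantity $N$ is at most the third term of $U$. The quantity $\beta M$ is at most the fourth, because

$$\alpha_A-\frac{\alpha_B}2=\frac1K\sum_k\sum_{j<\tau_k}(j^2-j)\ge0.$$

This proves the second inequality in (2). The first is immediate if $\beta\ge1$, since $\|\nabla F\|^2\le M$. Assume from now on that $\beta<1$.

*Two or more agents.* Cauchy–Schwarz gives $\alpha_B\ge\bar\tau^2-\bar\tau$, so

$$\beta\ge h(\bar\tau-1).\tag{5}$$

Let $n=\max_k\tau_k$. We claim that

$$hn\le K.\tag{6}$$

Suppose that $hn>K$, so that $n-1\ge K$. If at least two agents have $\tau_k\ge2$, then $\sum_k(\tau_k-1)\ge n$, and (5) gives $\beta\ge hn/K>1$. Otherwise,

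$$\beta=\frac{hn(n-1)}{n-1+K}\ge\frac{hn}2>1.$$

Both cases contradict $\beta<1$, which proves (6).

Substituting $w_k=\tau_k/(K\bar\tau)$ and using $L_k\le L$, we get

$$s=\frac\gamma K\sum_k\tau_kL_k\le\frac{hn}K\le1,\qquad b\le\frac{\beta\sqrt M}2,\qquad s\nu^2\le h\bar\tau\nu^2\le\frac NK.$$

Lemma 1 applies, and its error term satisfies

$$\big(b+\sqrt s\,\nu\big)^2\le2b^2+2s\nu^2\le\frac{\beta^2M}2+\frac{2N}K\le\beta M+N.$$

Dividing the conclusion of the lemma by $T$ gives (2).

*One agent.* Put $\tau=\tau_1$. The successive local iterates $x_0,\dots,x_{\tau T}$, with $\theta_t=x_{t\tau}$, form a run of Algorithm 1 with $\tau T$ rounds of one step each. For that run, $b=0$, $s=h$ and $s\nu^2\le N$. With $Y_i=\mathbb E\|\nabla F(x_i)\|^2$, Lemma 1 gives

$$\sum_{i=0}^{\tau T}Y_i\le\frac{2\Delta(F)}\gamma+\tau TN.$$

Moreover, $|Y_{i+1}-Y_i|\le2\sqrt M\cdot L\|x_{i+1}-x_i\|_{\mathbb E}\le2hM$. Hence $Y_{t\tau}$ exceeds the average of $Y$ over the $\tau$ consecutive indices starting at $t\tau$, or ending at $t\tau$, by at most $hM(\tau-1)=\beta M$.

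Use the starting blocks for $I=\{0,\dots,T-1\}$ and the ending blocks for $I=\{1,\dots,T\}$. In each case the blocks are disjoint subsets of $\{0,\dots,\tau T\}$, so averaging over $t\in I$ gives (2). ∎

## V. Extension to Normalized Aggregation

To give every environment equal weight, take $w_k=1/K$ in Algorithm 1. The agents work exactly as before, and the server multiplies the update of agent $k$ by $\bar\tau/\tau_k$ before averaging. This is the FedNova rule [2].

**Theorem 2.** *Under the hypotheses of Theorem 1, Algorithm 1 with $w_k=1/K$ satisfies (2) with $J/K$ in place of $F$.*

*Proof.* For $K=1$ the two algorithms coincide, and for $\beta\ge1$ the bound is again immediate. Let $K\ge2$ and $\beta<1$. By (6), $s=h\bar\tau/K\le1$. By (5), $b\le h(\bar\tau-1)\sqrt M/2\le\beta\sqrt M/2$, so $2b^2\le\beta M/2$.

For every $k$,

$$\frac{\bar\tau}{\tau_k}-\frac{\tau_k}{\bar\tau}\le\bar\tau-\frac1{\bar\tau}\le2(\bar\tau-1),$$

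and the left side is nonpositive for an agent with the largest $\tau_k$. Using both bounds in the definition of $v_k$, then (5) and $4(K-1)\le K^2$, we obtain

$$2s\nu^2=\frac{2h}{K^3}\sum_k\frac{\bar\tau}{\tau_k}v_k\le\frac{2N}{K^2}+\frac{4(K-1)}{K^3}h(\bar\tau-1)M\le N+\frac{\beta M}2.$$

Thus $(b+\sqrt s\,\nu)^2\le N+\beta M$, and Lemma 1 completes the proof. ∎

## VI. Counterexamples to the Printed Statement

Both examples run FedHPG from $\theta_0=0\in\mathbb R$, with one state, two actions and horizon one. The policy selects action 1 with probability

$$p(\theta)=\frac{2+\sin\theta}4.$$

Agent $k$ receives reward $c_k\in[-1,1]$ for action 1 and zero otherwise. Thus $J_k=c_kp$, and $J$ attains its maximum.

The first two derivatives of $\log\pi_\theta$ are bounded by 1 and 2 in absolute value. With zero baseline, REINFORCE and GPOMDP both equal $c_k\mathbf 1\{\text{action }1\}\,p'/p$, which lies in $[-1,1]$. All assumptions of [1] therefore hold with $M=\sigma_k=1$ and $L_k=1/4$. The batch sizes are arbitrary and fixed.

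Here $b=O(\gamma)$ and $\nu=O(1)$ as $\gamma\to0$. Summing (3), and using (4) and the orthogonality of the $\xi_t$, gives

$$\max_{t\le T}\|\theta_t\|_{\mathbb E}\le\gamma\bar\tau T\sup|F'|+O\big(\gamma^2T+\gamma\sqrt T\big).\tag{7}$$

With $c=\sum_kc_k$, we also have

$$\mathbb E|J'(\theta_t)|^2=\frac{c^2}{16}\,\mathbb E\cos^2\theta_t\ge\frac{c^2}{16}\big(1-\|\theta_t\|_{\mathbb E}^2\big).\tag{8}$$

In both examples $\gamma\to0$ as $T\to\infty$, so the stepsize condition in (1) eventually holds.

*1) Impact of unequal local iteration numbers*

**Proposition 1.** *If the $\tau_k$ are not all equal, then (1) fails for suitable rewards, $\gamma$ and $T$. It also fails with $J/K$ in place of $J$.*

*Proof.* Relabel the agents so that $\tau_1<\tau_2$. Take $c_1=1$, $c_2=-\tau_1/\tau_2$, and all other $c_k=0$. Then $F\equiv0$ and $c>0$.

Let $\gamma=T^{-2/3}$. The right side of (7) is $O(T^{-1/6})$, so by (8) the minimum in (1) tends to $c^2/16>0$. However,

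$$U(J)=O\Big(\frac1{\gamma T}+\gamma\Big)\to0.$$

Replacing $J$ by $J/K$ changes only constants. ∎

This contradiction persists if the symbol $\bar\tau$ in (1) is given any other fixed positive value, or if the first numerator of $U$ is bracketed differently.

*2) Impact of the scale of the objective*

**Proposition 2.** *If $K\ge9$, then (1) can fail even with identical environments and equal local iteration numbers.*

*Proof.* Take all $c_k=1$ and $\gamma=1/(\bar\tau T)$. Then $F=p$, and the right side of (7) is $\frac14+o(1)$. By (8), the minimum in (1) is at least $15K^2/256-o(1)$. Since $\Delta(J)=K/4$, we have $U(J)\to K/2$, which is smaller for $K\ge9$. ∎

## VII. Conclusion and Future Work

The convergence theorem of [1] is false for the total return. For the weighted average return that FedHPG optimizes, its bound holds on the whole stated stepsize range and follows from one estimate per round. Normalized aggregation gives the same bound for the unweighted average.

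We have not examined the variance-reduced algorithm FedHPGVR of [1]. Whether its importance-weighted updates admit an equally short analysis is a natural next question.
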